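# Exact Error Exponents for Variable-Read DNA Storage with Randomly Interfaced Concatenated Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study DNA storage when the decoder decides sequentially how many reads to take. Earlier bounds for this problem treat sequencing errors as adversarial, whereas we work with the actual sequencing channel. We consider concatenated codes with a *random interface*, meaning that the outer symbols are assigned to the inner codewords by a uniformly random bijection. For this class we find the optimal error exponent, on the scale of the total number of nucleotides, in two settings.

The first is symmetric substitution noise with unrestricted decoding and sufficiently long molecules. Here we obtain a single-letter formula on an interval of rates ending at capacity. The converse covers every outer code, every decoder, and every inner code meeting a mild separability condition.

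The second is hard inner decoding, for any inner code and channel with vanishing inner error probability and polynomially bounded likelihood ratios. Here the bounds match at all rates and coverage depths, provided the achievability scheme may discard a vanishing fraction of the inner codewords.

Both converses rest on a version of the spread lemma from sunflower theory.

## I. Introduction

A DNA storage system writes a message on $M$ unordered molecules of length $L=\Theta(\log M)$, and recovers it from noisy reads of randomly sampled molecules [1]. With a fixed number $\Theta(M)$ of reads, the error probability is at best $e^{-\Theta(M)}$, even though $ML$ nucleotides are stored. The dominant cause of error is unlucky sampling [2], [3], [4].

Ling, Weinberger and Scarlett [5] showed that this obstacle disappears if the decoder may choose when to stop. For an inner code with error probability $p=o(1)$, they achieved error probability $p^{(\delta+o(1))M}$, where $\delta$ measures the gap to the largest rate that their codes support. For small $\delta$, they proved a matching converse for index-based codes.

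In [5], erroneous reads are chosen by an adversary who knows the message. A sequencer has no such knowledge, so that converse does not limit the reliability of a physical channel, and random errors were left as an open problem. The difficulty is that a physical channel makes some wrong molecules far more plausible than others. A converse must therefore find a wrong codeword whose molecules are *close* to the observed ones, which a pigeonhole count of agreements cannot do tightly.

### A. Contributions

We formalize the black-box use of an inner code by joining it to the outer code through a random bijection. Within this class, our results are as follows.

- We prove an achievability bound and a converse for general read channels satisfying the regularity conditions in Assumption 2 (Theorems 3 and 4). The converse allows non-index-based outer codes, repeated molecules, and randomized decoders.
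- For symmetric substitution noise and sufficiently long molecules, we give the optimal exponent in single-letter form on an explicit interval of high rates (Theorem 5). The optimum is over all outer codes, all decoders, and all inner codes satisfying condition (A2). The interval includes rates at which the codes of [5] have no positive exponent.
- For hard inner decoding with vanishing inner error probability and polynomially bounded likelihood ratios, the bounds match at all rates and depths, up to discarding a vanishing fraction of the inner code (Theorem 6).

As a consequence, separate inner and outer coding attains $e^{-\Omega(ML)}$ on every sequencing channel at all the rates covered by [5], however slowly $p$ vanishes. Moreover, uniformly distributed inner errors are the least favorable ones (Corollary 7).

We place these results in context with three remarks.

- Our decoder is Forney's threshold rule [7]. The formula in Theorem 5 is his decision-feedback exponent for the multi-draw channel of [2], [6], with the rate shifted by the cost of ordering. For ordinary memoryless channels, the exact random-coding exponent with stop feedback is given in [8]. Our converse is different in that neither component code needs to be random.
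- The converse adapts the spread lemma [9], [10]. We borrow the iterative decomposition of [12] and the planting argument of [11].
- Concatenated codes have also recently been studied for short molecules [13], a regime that we do not treat.

## II. Problem Setup

### A. Basic Notation

We use the sampling model of [5]. Molecules lie in $\mathcal X^L$, where $L=\beta\log M$. The message $m$ is uniform over $J=e^{RML}$ values and is stored as a multiset $A_m$ of $M$ molecules. Each read samples an element of $A_m$ uniformly and passes it through a discrete *read channel* $W$. The reads are therefore i.i.d. with law
$$P_m(y)=\frac1M\sum_{x\in A_m}W(y|x).$$
The decoder, which may be randomized, stops after a random number $N$ of reads and outputs $\hat m$. We require $\mathbb E[N]\le cM$ and write $P_e=\mathbb P(\hat m\ne m)$.

For *soft* decoding, $W$ is the sequencing channel itself. For *hard* decoding, which is the separate inner and outer coding of [5], $W$ is the sequencing channel followed by the inner decoder.

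The quantities $|\mathcal X|$, $\beta$, $c$ and $R>0$ are fixed as $M\to\infty$. Logarithms are natural, $[z]^+=\max(z,0)$, and $\log^+z=[\log z]^+$. We write $\pi_k(z)=e^{-z}z^k/k!$ and $\pi_k=\pi_k(c)$, and "whp" means with probability $1-o(1)$.

### B. Concatenated Codes with a Random Interface

An inner code is a set $\mathcal C\subseteq\mathcal X^L$ of size $K$. As in [5], we assume $K\ge M^\alpha$ for some constant $\alpha>1$. We set $q=K/M$.

**Definition 1.** An *outer code* consists of $J$ multisets, each containing $M$ *labels* from $\{1,\dots,K\}$. The *interface* $\sigma$ is a uniformly random bijection from the labels to $\mathcal C$, and $A_m$ is the image under $\sigma$ of the $m$-th multiset. The decoder knows $\sigma$ and $W$, and both $P_e$ and $\mathbb E[N]$ are averaged over $\sigma$. We let $P_e^*(\mathcal C)$ be the infimum of $P_e$ over all outer codes and decoders, and define
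$$\mathcal E(\mathcal C)=\frac1{ML}\log\frac1{P_e^*(\mathcal C)}.$$

An outer code is *index-based* if every codeword takes one label from each of $M$ fixed disjoint classes of equal size.

The class in Definition 1 includes any fixed outer code used with an exchangeable random choice of inner codewords. It excludes outer codes designed around a particular labeling, such as multilevel constructions. Apart from Corollary 7, our converses make no claim about such codes.

### C. Assumptions on the Read Channel

Let $X$ be uniform on $\mathcal C$, and let $Y_1,Y_2,\dots$ be independent reads of $X$. Define
$$\Lambda_j(x)=\frac{W(Y_j|x)}{W(Y_j|X)},\qquad \Lambda_G(x)=\prod_{j\in G}\Lambda_j(x).$$

**Assumption 2.** Each result below specifies which of the following conditions it uses. Here $B$ is a constant.

- **(A1)** $W(y|x)\le M^BW(y|x')$ for all $x,x'\in\mathcal C$ and all $y$.
- **(A2)** $\mathbb E\log\big(1+\frac1q\sum_{x\in\mathcal C}\Lambda_1(x)\big)=o(L)$.
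- **(A3)** $\big\|\sum_x z_xW(\cdot|x)\big\|_1\ge M^{-B}\|z\|_1$ for all $z\in\mathbb R^{\mathcal C}$.

Condition (A1) holds whenever sequencing begins with a fixed memoryless substitution stage having positive transition probabilities. That stage may be followed by insertions, deletions or inner decoding. Condition (A2) says that a read essentially identifies its source within a random pool of $M$ inner codewords.

Both (A2) and (A3) hold if the inner code has maximal error probability $p=o(1)$, as in [5]. Indeed, Fano's inequality gives $\mathbb E\log\sum_x\Lambda_1(x)=H(X|Y_1)=o(L)$. Also, applying the inner decoder shows that the left side of (A3) is at least $(1-2p)\|z\|_1$.

We call $W$ *transitive* if any input can be mapped to any other by an input permutation that, together with an output permutation, preserves $W$. An example is a linear inner code with additive noise and syndrome decoding.

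## III. Main Results

### A. The Exponent Functions

For a rank $d\in\{1,\dots,K\}$, let $\Lambda_G^{(d)}$ be the $d$-th largest value of $\Lambda_G$ on $\mathcal C$, and set
$$u(d)=\log^+\frac qd,\qquad v(d)=\log^+\frac dq .$$
A random codeword meets a given list of $d$ molecules with probability about $e^{-u(d)}$, and it then contains about $e^{v(d)}$ of them. Define
$$\zeta_G(s)=\min_d\Big\{u(d)+s\Big(\log\frac1{\Lambda_G^{(d)}}-v(d)\Big)\Big\},\qquad g_k(d)=\Big[\log\frac1{\Lambda^{(d)}_{\{1,\dots,k\}}}-kv(d)\Big]^+ .$$
Let $\underline\zeta(s)$ be the minimum of $\sum_G\zeta_G(s)$ over all partitions of $\{1,\dots,k\}$ into blocks $G$. Our bounds are stated in terms of
$$\underline\psi_k(s)=\frac1L\mathbb E\,\underline\zeta(s),\qquad \overline\psi_k(s)=\frac1L\mathbb E\min_d\{u(d)+sg_k(d)\},$$
both of which are taken to be zero for $k=0$.

### B. Statement of Main Results

**Theorem 3 (Achievability).** Under (A1) and (A3), there is a subcode $\mathcal C'\subseteq\mathcal C$ of size $(1-o(1))K$ such that
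$$\mathcal E(\mathcal C')\ge\sup_{0<s\le1}\frac1s\Big(\sum_k\pi_k\underline\psi_k(s)-R\Big)-o(1).$$
This is attained by an index-based outer code. If $W$ is transitive, one may take $\mathcal C'=\mathcal C$.

**Theorem 4 (Converse).** Under (A1) and (A2),
$$\mathcal E(\mathcal C)\le\sup_{s>0}\frac{\overline\Psi(s)-R}{s}+o(1),\qquad\text{where}\quad \overline\Psi(s)=\sup_{\mu\in\{1,2,\dots\}}\frac1\mu\sum_k\pi_k(\mu c)\,\overline\psi_k(s).$$

We now give two settings in which these bounds meet.

In the *symmetric substitution channel* on $a=|\mathcal X|$ letters, each letter is independently replaced with probability $\eta\in(0,1-1/a)$ by a uniformly chosen different letter. Consider one uniform letter $\mathsf X$ with $k$ noisy copies $\mathsf Y_1,\dots,\mathsf Y_k$, and let $Q$ be the posterior of $\mathsf X$ given these copies. Define
$$\phi_k(s)=-\mathbb E\log\Big(\frac1a\sum_{x\in\mathcal X}\frac{Q(x)^s}{Q(\mathsf X)^s}\Big),\qquad \Phi(s)=\sum_{k\ge1}\pi_k\Big(\phi_k(s)-\frac1\beta\Big).$$
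Also set
$$\theta=\frac{\eta}{(a-1)(1-\eta)},\qquad \nu_1=\frac a{(a-1)(1-\theta)},\qquad \nu_k=\frac a{1-\theta}\quad(k\ge2).$$

**Theorem 5 (Substitution Noise).** Consider the symmetric substitution channel with soft decoding. Let $s_0\in(0,1)$ be such that, for all $s\in[s_0,1]$,
$$\phi_{k+l}(s)+\tfrac1\beta\le\phi_k(s)+\phi_l(s)\qquad\text{for all }k,l\ge1,\tag{1}$$
$$\nu_k\,s\,\phi_k'(s)\le\phi_k(s)-\tfrac1\beta\qquad\text{for all }1\le k<1/s.\tag{2}$$
Such an $s_0$ exists whenever $\beta I(\mathsf Y_1;\mathsf Y_2)>1$. For $\Phi(s_0)<R<\Phi(1)$, define
$$E(R)=\max_{s_0\le s\le1}\frac{\Phi(s)-R}s .$$
Then every sequence of inner codes satisfying (A2) has $\limsup\mathcal E(\mathcal C)\le E(R)$. The choice $\mathcal C=\mathcal X^L$ satisfies (A2) and has $\lim\mathcal E(\mathcal C)=E(R)$.

For hard decoding, the output alphabet contains $\mathcal C$. Let $W^{(d)}(x)$ be the $d$-th largest of the values $W(x|x')$, $x'\in\mathcal C$, and define
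$$\gamma(t)=\frac1L\mathbb E\min_d\Big\{u(d)+t\Big[\log\frac1{W^{(d)}(X)}-v(d)\Big]^+\Big\},\qquad \Gamma=\sup_{0<s\le1}\frac1s\Big[\sum_k\pi_k\gamma(ks)-R\Big]^+ .$$

**Theorem 6 (Hard Decoding).** Suppose that (A1) holds and that $W(x|x)\ge1-p$ for all $x\in\mathcal C$, with $p=o(1)$. Then, for all $R$ and $c$, we have $\mathcal E(\mathcal C)\le\Gamma+o(1)$, and some subcode $\mathcal C'$ of size $(1-o(1))K$ has $\mathcal E(\mathcal C')\ge\Gamma-o(1)$. If $W$ is transitive, then $\mathcal E(\mathcal C)=\Gamma+o(1)$.

**Corollary 7.** Consider any sequencing channel and any inner code with maximal error probability at most $p$, where $M^{-O(1)}\le p=o(1)$. Let $R_0=RL/\log q$. There is an index-based code with hard inner decoding and a randomized outer decoder such that $\mathbb E[N]\le cM$ and
$$\log\frac1{P_e}\ge M\log\frac qp\,\sum_{k\ge1}\big[\mathbb P(\mathrm{Poisson}(c)\ge k)-R_0\big]^+-o(ML).\tag{3}$$
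If inner errors occur with probability $p$ and are uniform over the wrong codewords, then no outer code and outer decoder improve on (3), with or without a random interface.

### C. Discussion and Numerical Evaluation

The exponent in [5] is $M\delta\log\frac1p$, where $\delta=1-e^{-c}-R_0$ is the first term of the sum in (3). Thus, on a known physical channel, $\log\frac1p$ can be replaced by $\log\frac qp$. The additional term $\log q=\Theta(L)$ persists as the inner rate approaches the capacity of the sequencing channel. This is consistent with the converse in [5], whose adversary uses the message.

We have $\phi_k(1)=I(\mathsf X;\mathsf Y_1,\dots,\mathsf Y_k)$. Hence $\Phi(1)$ is the expression known to equal the fixed-read capacity for sufficiently large $\beta$ [2], [6]. Taking $s=1$ gives $E(R)\ge\Phi(1)-R$, so the exponent is at least the gap to capacity.

As an illustration, take $a=4$, $\eta=0.01$, $\beta=10$ and $c=1$. Conditions (1) and (2) hold with $s_0=1/3$. Theorem 5 then covers rates from about $0.654$ to about $0.786$ nats per nucleotide, while the exponent in [5] vanishes above about $0.771$.

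Throughout the proofs, the constants in bounds such as $O(\epsilon M)$ and $O(\epsilon ML)$ do not depend on $\epsilon$. Other asymptotic terms may depend on it.

## IV. Achievability Proof

This section proves Theorem 3. For $k$ reads, the choices $d=1$ and $d=\lceil q\rceil$, together with (A1), give
$$\underline\zeta(s)\le\log q,\qquad|\underline\zeta(s)|\le sk(B+1)\log M.\tag{4}$$
We may assume that the supremum in the theorem is positive. Choose $s=s_M$ at which the objective is positive and within $o(1)$ of the supremum. By (4), $s$ is bounded away from zero, and $RL<(1-e^{-c})\log q$.

Fix a small $\epsilon>0$, set $c'=c-\epsilon$, and choose $\bar k$ with $\sum_{k>\bar k}k\pi_k<\epsilon$. We examine the first $n\sim\mathrm{Poisson}(c'M)$ reads. They form independent *clusters*, one for each stored molecule, with $\mathrm{Poisson}(c')$ sizes. A cluster is *small* if it has at most $\bar k$ reads.

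Call $x$ *near* to read $j$ if it is among the $\lfloor q\rfloor$ molecules with the largest $\Lambda_j$, with ties broken uniformly at random. Let $b_j=\max_{d>q}(d/q)\Lambda_j^{(d)}$, so that $b_j^s\le e^{-\zeta_{\{j\}}(s)}$. For a read $j$, and for a nonempty subset $G$ of a cluster, define
$$h_j(x)=\frac{\Lambda_j(x)}{b_j}\mathbf 1\{x\text{ is not near to }j\},\qquad w_G(x)=e^{\zeta_G(s)}\Lambda_G(x)^s\,\mathbf 1\{x\text{ is near to all }j\in G\}.$$
The $d$-th largest value of either function is at most $q/d$. Hence each sums to at most $q(1+\log K)$ over $\mathcal C$. We also have $h_j\le1$.

For a small cluster, let $\omega=\sum_Gw_G+\sum_jh_j$, and for other clusters let $\omega=0$. Let $\bar\omega(x)=\mathbb E\,\omega(x)$ when the cluster's molecule is uniform on $\mathcal C$. The average of $\bar\omega$ over $\mathcal C$ is then $O(\log M/M)$. We set $\lambda=(\log M)^3$ and use the following scheme.

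- **Codebook.** Let $\mathcal C'=\{x:\bar\omega(x)\le\lambda/M\}$. This has size $(1-o(1))K$ by Markov's inequality. It equals $\mathcal C$ if $W$ is transitive, since $\bar\omega$ is then constant. Form $M$ label classes of size $q'=\lfloor|\mathcal C'|/M\rfloor\ge q/2$, and draw $J$ index-based codewords uniformly without replacement. This is possible since $J\le(q')^M$ for large $M$.
- **Decoding.** Stop as soon as the reads $\mathbf y$ and some message $\hat m$ satisfy $\sum_{m'\ne\hat m}P_{m'}(\mathbf y)\le e^{-T}P_{\hat m}(\mathbf y)$, and output $\hat m$. Here
$$T=\frac{ML}s\Big(\sum_k\pi_k\underline\psi_k(s)-R\Big)-C_0\epsilon ML,$$
where $C_0$ is a sufficiently large constant.

The posterior error probability on stopping is at most $e^{-T}$. Hence $P_e\le e^{-T}$ for every codebook and interface, and it remains to bound $\mathbb E[N]$.

Fix $\sigma$, and let $\mathcal C_1,\dots,\mathcal C_M$ be the images of the label classes. Let $X'_1,\dots,X'_M$ be independent, with $X_l'$ uniform on $\mathcal C_l$. Define
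$$\Xi=\log\mathbb E_{X'}\prod_j\Big(\sum_{l=1}^M\Lambda_j(X_l')\Big)^s,$$
where $j$ runs over the reads in small clusters.

**Lemma 8.** With probability $1-e^{-\Omega(M)}$, we have $\Xi\le-ML\sum_k\pi_k\underline\psi_k(s)+O(\epsilon ML)$.

*Proof.* Let $n_j$ be the contribution of near molecules to $\sum_l\Lambda_j(X'_l)$. The whole sum is at most $(b_j+n_j)(1+\sum_lh_j(X_l'))$. Since $s\le1$,
$$\Big(\sum_l\Lambda_j(X'_l)\Big)^s\le\Big(b_j^s+\sum_l\Lambda_j(X_l')^s\mathbf 1\{X'_l\text{ is near to }j\}\Big)\cdot\lambda\,e^{\sum_lh_j(X'_l)/\lambda}.$$

Multiply the first factors over the $k_i$ reads of cluster $i$ and expand. Each term assigns every read either to its $b_j^s$ or to an index $l$. This gives a partition of the cluster, in which reads of the first kind are singletons and reads with the same index form a block. Writing $\underline\zeta_i$ for the value of $\underline\zeta(s)$ on cluster $i$, the product is therefore at most
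$$e^{-\underline\zeta_i}\lambda^{k_i}\prod_l\Big(1+\frac1\lambda\sum_Gw_G(X_l')\Big).$$

For $w\ge0$ and $0\le h\le1$, we have $(1+w)e^h\le1+3(w+h)$. The independence of the $X_l'$ now gives
$$\Xi\le-\sum_{i\text{ small}}\underline\zeta_i+2n\log\lambda+\sum_l\log\Theta_l,\qquad\Theta_l=\frac1{q'}\sum_{x\in\mathcal C_l}\prod_i\Big(1+\frac{3\omega_i(x)}\lambda\Big).$$

The clusters are independent, and for $x\in\mathcal C'$ we have $\sum_i\mathbb E\,\omega_i(x)\le(K/q')\bar\omega(x)\le2\lambda$. Thus $\mathbb E\Theta_l\le e^6$, and so $\mathbb E\log\Theta_l\le6$.

The sets $\mathcal C_i$ cover all but a vanishing fraction of $\mathcal C$. Hence, by (4),
$$\mathbb E\sum_{i\text{ small}}\underline\zeta_i=ML\sum_k\pi_k\underline\psi_k(s)+O(\epsilon ML).$$
This proves the claimed bound for $\mathbb E\Xi$. By (A1), changing one cluster changes $\Xi$ by $O(L)$, so McDiarmid's inequality completes the proof. ∎

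**Lemma 9.** For large $M$, the average of $\mathbb E[N]$ over the codebook is at most $cM$.

*Proof.* With probability $1-e^{-\Omega(M)}$, the bound in Lemma 8 holds, $n\le(c-\epsilon/2)M$, and at most $\epsilon M$ reads lie outside small clusters. Condition on a true codeword and reads with these properties.

For every read, the ratio $P_{m'}(Y_j)/P_m(Y_j)$ is at most $\sum_{x\in A_{m'}}\Lambda_j(x)$, and is also at most $M^B$. The conditional law of each wrong codeword is at most twice the uniform law. By Markov's inequality and the subadditivity of $z\mapsto z^s$, the true message fails the stopping test at time $n$ with conditional probability at most
$$2J\,e^{sT}M^{B\epsilon M}e^{\Xi}\le e^{-\epsilon ML},$$
provided $C_0$ is large enough. Hence $\mathbb P(N>(c-\epsilon/2)M)\le e^{-\Omega(M)}$.

By (A3), distinct codewords have read laws at total variation distance at least $M^{-B-1}$. Their Bhattacharyya coefficient is thus at most $\exp(-M^{-2B-2}/2)$. The same Markov bound with exponent $1/2$ gives
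$$\mathbb P(N>r)\le Je^{T/2}\exp(-rM^{-2B-2}/2)\qquad\text{for all }r.$$
Using the first tail bound up to $r=M^{2B+4}$ and the second beyond it, we obtain $\mathbb E[N]\le(c-\epsilon/2)M+O(1)$. ∎

Averaging over $\sigma$, we can fix one outer code with $\mathbb E[N]\le cM$. Letting $\epsilon\to0$ sufficiently slowly proves Theorem 3.

## V. Converse Proof

This section proves Theorem 4, and is organized as follows.

- Section V-A introduces markings of codewords.
- Section V-B states two main lemmas and deduces the theorem from them.
- Sections V-C and V-D prove those lemmas.

### A. Further Notation and Definitions

Fix an outer code and a small $\epsilon>0$. In this section, we set $c'=(1+\epsilon)c$ and $\lambda=\lceil M^\epsilon\rceil$, where $\epsilon$ is small enough that $\lambda^2\le q$.

A *level* is an integer $\ell\ge1$ with $\lambda^{\ell+1}\le q$. There are $\bar\ell=O(1/\epsilon)$ levels. We define $\kappa_\ell=q\lambda^{1-\ell}\ge\lambda^2$. For a set $F$ of (label, level) pairs, $\kappa(F)$ denotes the product of the corresponding values $\kappa_\ell$.

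**Definition 10.** A *marking* is a triple $(m,H,S)$ in which:

- $m$ is a message;
- $H$ is a set of labels of codeword $m$, recorded together with their multiplicities;
- $S$ is a set of (label, level) pairs whose labels are distinct, belong to codeword $m$, and lie outside $H$.

The marking is *admissible* if $q^{|H|}\kappa(S)\le Je^{-\epsilon ML}$, where $|H|$ counts distinct labels.

Suppose that a label $i$ of the true codeword has been given a list $\mathcal N_i\subseteq\mathcal C$ of size $d_i$. We say that a message $m'$ *serves* $i$ if $A_{m'}$ contains $\sigma(i)$, or contains at least
$$r_i=\max\{1,d_i/(\lambda q)\}$$
distinct molecules of $\mathcal N_i$.

### B. Proof of Theorem 4

The first lemma concerns only the outer code.

**Lemma 11.** There are disjoint *classes* of admissible markings such that, for all but $o(J)$ messages, every admissible marking of the message lies in a class. Each class has the following properties.

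1. Its members have the same $H$, and the same number of pairs at each level.
2. There is a *core* $S_0$ contained in the set $S$ of every member. For each $F$ disjoint from $S_0$, a uniformly random member has $F\subseteq S$ with probability at most $1/\kappa(F)$.
3. No message accounts for more than a quarter of its members.

The second lemma uses the randomness of the interface.

**Lemma 12.** Let $(m,H,S)$ lie in a class, and condition on the images of the labels of codeword $m$. For each $(i,\ell_i)\in S$, let $\mathcal N_i$ be a list of $d_i\ge\lambda^{\ell_i+1}$ molecules, at least half of which lie outside $A_m$. Then whp, uniformly in these data, some $m'\ne m$ has a codeword containing $H$ with the same multiplicities, and serves all but $O(\epsilon^3M)$ of the labels in $S$.

*Proof of Theorem 4.* Let $\overline E\ge0$ denote the supremum in the theorem. We examine the first $n\sim\mathrm{Poisson}(c'M)$ reads and group them by label. A label $i$ of multiplicity $\mu_i$ has a cluster of $k_i\sim\mathrm{Poisson}(\mu_ic')$ reads. Call it *heavy* if $\mu_i>1/\epsilon$, and *light* otherwise. There are at most $\epsilon M$ heavy labels.

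*Step 1: Choosing the lists.* Condition on $m$. Taking $d=1$ shows that $0\le L\overline\psi_k(s)\le\log q$. The laws $\mathrm{Poisson}(\mu c')$ and $\mathrm{Poisson}(\mu c)$ are within total variation distance $\mu c\epsilon$, and $\sum_i\mu_i=M$. Summing over the light labels with $k_i\ge1$, we obtain for every $s>0$ that
$$\mathbb E\sum_i\min_d\{u(d)+sg_{k_i}(d)\}\le ML\big(\overline\Psi(s)+O(\epsilon)\big)\le ML\big(R+O(\epsilon)+s\overline E\big).$$

Consider randomized rules that choose each rank $d_i$ from the molecule and reads of cluster $i$. The attainable pairs $\big(\mathbb E\sum_iu(d_i),\,\mathbb E\sum_ig_{k_i}(d_i)\big)$ form a compact convex set. By the separating hyperplane theorem, some choice of rules satisfies
$$\mathbb E\sum_iu(d_i)\le ML(R+O(\epsilon)),\qquad\mathbb E\sum_ig_{k_i}(d_i)\le ML\overline E .$$
Let $\mathcal N_i$ consist of $d_i$ molecules having the highest likelihood for cluster $i$.

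Now discard each light label independently with probability $C_1\epsilon$, where $C_1$ is a large constant. The true molecules are a uniform sample without replacement, so the summands for two different clusters have covariance $O(L^2/K)$. By Chebyshev's inequality, whp the surviving labels satisfy
$$\sum_iu(d_i)\le ML\big(R-C_1R\epsilon+O(\epsilon)\big),\qquad\sum_ig_{k_i}(d_i)\le ML(\overline E+\epsilon),\tag{5}$$
where the $O(\epsilon)$ term does not depend on $C_1$. Also whp, the discarded labels have $O(\epsilon M)$ reads in total, and $\sum_{i\text{ light}}k_i^2=O(M/\epsilon)$.

Given cluster $i$, its list contains on average at most $d_iM/(K-1)$ other true molecules. Hence whp only $o(M)$ labels have both $d_i\ge\lambda^2$ and more than half of their list inside $A_m$. Drop these labels too, and call the remaining light labels with $k_i\ge1$ the *targets*.

*Step 2: Finding a competitor.* Put the heavy labels, and the targets with $d_i<\lambda^2$, into $H$. Each such target has $\log q\le u(d_i)+2\log\lambda$.

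Put every other target into $S$, at the largest level satisfying $\lambda^{\ell_i+1}\le\min(d_i,q)$. Each such target has $\log\kappa_{\ell_i}\le u(d_i)+3\log\lambda$.

It follows that
$$\log\big(q^{|H|}\kappa(S)\big)\le\sum_iu(d_i)+O(\epsilon ML).$$
By (5), the marking is admissible if $C_1$ is large enough. By Lemma 11, it lies in a class whp. Everything so far depends on $\sigma$ only through the labels of codeword $m$, so Lemma 12 supplies a message $m'$ whp. This message also serves all the targets in $H$.

*Step 3: Comparing likelihoods.* For each read $j$, let $\Sigma_j$ be the sum of $\Lambda_j$ over the elements of $A_m$ other than copies of the read's source, counted with multiplicity. Given the source and the read, its mean is at most $\frac2q\sum_x\Lambda_j(x)$. By Jensen's inequality, (A2) and Markov's inequality, whp
$$\sum_j\log(1+\Sigma_j)=o(ML).$$
We distinguish three kinds of reads.

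- For a read of a heavy label, both codewords contain the source with the same multiplicity. Hence $P_m(Y_j)/P_{m'}(Y_j)\le1+\Sigma_j$.
- For a served target $i$, Hölder's inequality gives
$$\prod_{j\in\text{cluster }i}\ \sum_{x\in A_{m'}}\Lambda_j(x)\ge\Big(\sum_{x\in A_{m'}}\prod_{j\in\text{cluster }i}\Lambda_j(x)^{1/k_i}\Big)^{k_i}\ge\lambda^{-k_i}e^{-g_{k_i}(d_i)}.$$
The last step uses either $\Lambda_j(\sigma(i))=1$ or $r_i\ge e^{v(d_i)}/\lambda$. Each of these reads also has $\sum_{x\in A_m}\Lambda_j(x)\le(1+\Sigma_j)/\epsilon$.
- The remaining reads come from the randomly discarded labels, or from $O(\epsilon^3M)$ other light labels. By the Cauchy–Schwarz inequality, there are $O(\epsilon M)$ such reads. By (A1), each has $P_m(Y_j)/P_{m'}(Y_j)\le M^B$.

Multiplying these bounds, we find that for some $T=ML(\overline E+O(\epsilon))\ge0$, the event
$$\mathcal D=\{\exists\,m'\ne m:\ P_{m'}(Y^n)\ge e^{-T}P_m(Y^n)\}$$
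holds whp.

*Step 4: Bounding the error probability.* Let $f(m|y^n,\sigma)$ be the probability that the decoder stops within the reads $y^n$ and outputs $m$. Then
$$P_e\ge\mathbb E_{\sigma,n}\,\frac1J\sum_m\sum_{y^n}f(m|y^n,\sigma)\sum_{m'\ne m}P_{m'}(y^n)\ge e^{-T}\,\mathbb P(N\le n,\ \hat m=m,\ \mathcal D).$$
By Markov's inequality, the last probability is at least $1-c/c'-P_e-o(1)$. Hence $P_e=\Omega(e^{-T})$, uniformly over outer codes and decoders. Since $\epsilon$ is arbitrary, the theorem follows. ∎

### C. Proof of Lemma 11 (Decomposition into Classes)

Each message has at most $D=(\bar\ell+2)^M$ markings. Group the admissible markings by $H$ and by the number of pairs at each level. Within a group, $\kappa(S)$ has a common value $\kappa^*$.

Let $\mathcal F$ be the set of markings in a group that have not yet been assigned to a class, and let $\mathcal F(F)$ consist of those with $F\subseteq S$. As long as $|\mathcal F|>4D\kappa^*$, choose $S_0$ to maximize $|\mathcal F(S_0)|\kappa(S_0)$, and remove $\mathcal F(S_0)$ as a new class.

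Property 1 holds by construction, and property 2 follows by comparing $S_0$ with $S_0\cup F$. Comparing $S_0$ with the empty set gives $|\mathcal F(S_0)|\ge|\mathcal F|/\kappa^*>4D$, which implies property 3.

A group with $|H|=h$ ends with at most $4D\kappa^*\le4DJe^{-\epsilon ML}q^{-h}$ unassigned markings. The number of such groups is at most
$$\binom Kh2^M(M+1)^{\bar\ell}\le q^h(2e)^M(M+1)^{\bar\ell}.$$
Summing over $h\le M$, at most $Je^{-\epsilon ML+O(M)}=o(J)$ markings are unassigned. ∎

### D. Proof of Lemma 12 (Finding a Competitor)

We first adapt the planting argument of [11] to random bijections, which we view as sets of edges.

**Lemma 13.** Let $\mathcal P$ be a random matching with exactly $n$ edges between two sets of size $K_0$, where $n\to\infty$ and $n=o(K_0)$. Suppose that $\mathbb P(F\subseteq\mathcal P)\le2(\xi/K_0)^{|F|}$ for every edge set $F$, where $\xi\to0$. Then $\mathcal P$ can be coupled with a uniform bijection $\sigma$ so that $\mathbb E|\mathcal P\setminus\sigma|=o(n)$.

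*Proof.* Let $\varrho$ be the law of the matching. Draw $\mathcal P_0\sim\varrho$, and then draw $\tau$ uniformly among the bijections containing $\mathcal P_0$. Let $\mathcal P$ be a conditionally independent copy of $\mathcal P_0$ given $\tau$. Then $\mathcal P\sim\varrho$ and $\mathcal P\subseteq\tau$.

The density of $\tau$ with respect to the uniform law is
$$Z(\tau)=\frac{K_0!}{(K_0-n)!}\sum_{F\subseteq\tau}\varrho(F),$$
and so $\mathbb P(Z<1/n)\le1/n$.

If an $n$-edge matching $F$ shares $f$ edges with $\mathcal P_0$, then $\mathbb P(F\subseteq\tau\mid\mathcal P_0)\le(2/K_0)^{n-f}$. Bayes' rule now gives
$$\mathbb P(|\mathcal P\cap\mathcal P_0|\ge h)\le\frac1n+n\,\mathbb E\sum_{F:\,|F\cap\mathcal P_0|\ge h}\varrho(F)\,2^nK_0^{|F\cap\mathcal P_0|}\le\frac1n+2n\,4^n\xi^h.$$
The last step sums over the at most $2^n$ possible intersections. The bound vanishes for $h=2n/\log(1/\xi)$, so $\mathbb E|\mathcal P\cap\mathcal P_0|=o(n)$.

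List the labels of $\mathcal P_0$ as $a_1,\dots,a_n$. Starting from $\tau$, for $i=1,\dots,n$, swap the image of $a_i$ with that of a label chosen uniformly from $a_1,\dots,a_i$ and the labels outside $\mathcal P_0$. By induction on $i$, the resulting bijection $\sigma$ is uniform.

An edge of $\mathcal P\setminus\mathcal P_0$ has its label outside $\mathcal P_0$, so the swaps disturb it with probability at most $n/(K_0-n)=o(1)$. ∎

*Proof of Lemma 12.* Let $\mathcal G$ be the class, with core $S_0$. The message of every member serves the labels in $S_0$ and has the required set $H$.

Call a label *fresh* if it does not occur in codeword $m$, and let $\mathcal C^\circ=\mathcal C\setminus A_m$. The unrevealed part of $\sigma$ is a uniform bijection from the fresh labels to $\mathcal C^\circ$. Set $z=\lceil\epsilon^4M\rceil$.

By property 2, a random member has on average at most $M\bar\ell/\lambda^2=o(z)$ non-core pairs whose labels are not fresh. Let $\mathcal G'$ consist of the members that have at most $z$ such pairs and have a message other than $m$. By property 3, $|\mathcal G'|\ge|\mathcal G|/2$. Thus property 2 holds for $\mathcal G'$ with an extra factor of $2$.

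Let $n_\ell$ be the number of non-core pairs at level $\ell$. Retain only the levels with $n_\ell\ge3z$, and at each retained level keep $n_\ell'=n_\ell-2z\ge z$ labels of $S\setminus S_0$. This abandons at most $3z\bar\ell=O(\epsilon^3M)$ labels. If no level is retained, any member of $\mathcal G'$ suffices.

*Cells.* We construct $n'_\ell$ disjoint *cells* of size $\lambda^\ell$ in $\mathcal C^\circ$ for each retained level. Process the kept labels in increasing order of level. If $\mathcal N_i\cap\mathcal C^\circ$ has $\lambda^{\ell_i}$ molecules that are not yet in cells, make these a cell *owned* by $i$. Otherwise, more than $d_i/2-\lambda^{\ell_i}$ molecules of $\mathcal N_i$ already lie in cells of size at most $\lambda^{\ell_i}$.

Afterwards, add arbitrary cells to reach the required numbers. The cells contain at most $Mq/\lambda$ molecules in total, so the remainder $\mathcal C^*$ of $\mathcal C^\circ$ has size at least $K/2$.

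Form a random set $\mathcal W$ by independently taking one uniform molecule from each cell, along with a uniform $z$-subset of $\mathcal C^*$. Every molecule of $\mathcal C^\circ$ belongs to $\mathcal W$ with probability at least $\epsilon^4/q$. Each kept label $i$ falls into one of three cases.

- If $r_i>1$, then $\mathbb E|\mathcal N_i\cap\mathcal W|\ge\epsilon^4\lambda r_i/2$.
- If $r_i=1$ and $i$ owns no cell, then $\mathbb E|\mathcal N_i\cap\mathcal W|\ge\lambda/2-1$.
- If $r_i=1$ and $i$ owns a cell, then $\mathcal W$ has exactly one molecule in that cell.

In the first two cases, the mean exceeds $r_i$ by a diverging factor. The variance is at most the mean, so whp the count is at least half of its mean.

*The matching.* Choose a uniform member of $\mathcal G'$. By a fixed rule, select $n'_\ell$ of its fresh labels at each retained level, and $z$ further fresh labels at the lowest retained level. Match the former uniformly at random with the points of $\mathcal W$ in the cells of their level. Match the latter uniformly at random with $\mathcal W\cap\mathcal C^*$. Call the resulting matching $\mathcal P$.

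Suppose that $F$ has $f_\ell$ edges into cells of level $\ell$, and $f_*$ edges into $\mathcal C^*$. Using $r(r-1)\cdots(r-f+1)\ge(r/e)^f$, we obtain
$$\mathbb P(F\subseteq\mathcal P)\le2\prod_\ell\Big(\frac1{\kappa_\ell}\cdot\frac e{n'_\ell\lambda^\ell}\Big)^{f_\ell}\Big(\frac1{\lambda^2}\cdot\frac{2e}K\Big)^{f_*}\le2\Big(\frac e{\epsilon^4\lambda K}\Big)^{|F|}.$$
Lemma 13 therefore couples $\mathcal P$ with the unrevealed part of $\sigma$ so that $\mathbb E|\mathcal P\setminus\sigma|=o(M)$.

*The missing edges.* One molecule may serve many labels, so we must also control where the missing edges fall. Consider the group of permutations of $\mathcal C^\circ$ that map cells to cells of the same level. Apply one uniformly random element of this group to both $\mathcal P$ and $\sigma$. This preserves both marginal laws and the value of $|\mathcal P\setminus\sigma|$.

Let $\mathcal W^\times\subseteq\mathcal W$ be the set of molecules on missing edges. Each orbit of the group contains at least $z$ points of $\mathcal W$. By invariance, uniformly in $x\in\mathcal C^\circ$,
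$$\mathbb P(x\in\mathcal W^\times)\le\frac{o(M)}z\,\mathbb P(x\in\mathcal W)=o(1)\,\mathbb P(x\in\mathcal W).$$

Apply Markov's inequality to the number of missing molecules in $\mathcal N_i$, or in the owned cell in the third case above. It follows that each kept label satisfies $|\mathcal N_i\cap(\mathcal W\setminus\mathcal W^\times)|\ge r_i$ whp. Hence whp this holds for all but $o(M)$ kept labels. Finally, $\mathcal W\setminus\mathcal W^\times\subseteq A_{m'}$, where $m'\ne m$ is the message of the chosen member. ∎

## VI. Proofs of the Exact Exponents

We will twice use the following fact. If $f_0=0$ and $(f_k)$ is subadditive, then for every integer $\mu\ge1$,
$$\sum_k\pi_k(\mu c)f_k\le\mu\sum_k\pi_kf_k.\tag{6}$$
This holds because a $\mathrm{Poisson}(\mu c)$ variable is a sum of $\mu$ independent $\mathrm{Poisson}(c)$ variables.

### A. Proof of Theorem 5 (Substitution Noise)

Write $Q_s=Q^s/\sum_xQ(x)^s$ for the tilted posterior. For $0<s\le1$, direct calculation gives
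$$\phi_k'(s)=\mathbb E\sum_x\big(Q(x)-Q_s(x)\big)\log Q(x),\qquad0\le\phi_k(1)-\phi_k(s)\le(1-s)\log a.\tag{7}$$

**Existence of $s_0$.** The quantity $\phi_k(1)+\phi_l(1)-\phi_{k+l}(1)$ is the mutual information between $k$ copies and $l$ further copies, so it is at least $I(\mathsf Y_1;\mathsf Y_2)$. If this exceeds $1/\beta$, then (7) gives (1) for all $s$ near $1$.

For $s\ge1/2$, condition (2) concerns only $k=1$. It holds near $s=1$, because $\phi'_1(1)=0$ and $\phi_1(1)\ge I(\mathsf Y_1;\mathsf Y_2)>1/\beta$.

**Achievability.** A bounded subadditive sequence is nonnegative, so (1) implies $\phi_k(s)\ge1/\beta$ on $[s_0,1]$. In particular, $\beta\log a>1$.

Take $\mathcal C=\mathcal X^L$. The channel is transitive and satisfies (A1). It satisfies (A3) because it is the $L$-th tensor power of a fixed invertible matrix.

For any set $G$ of reads of one molecule, define
$$Z_G(s)=a^{-L}\sum_{x\in\mathcal X^L}\Lambda_G(x)^s.\tag{8}$$
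Whatever the stored molecule is, $-\log Z_G(s)$ is a sum of $L$ i.i.d. bounded terms with mean $\phi_{|G|}(s)$. The case $s=|G|=1$ gives (A2).

The definition of $\zeta_G$ shows that $e^{-\zeta_G(s)}\le\frac1q\sum_x\Lambda_G(x)^s=MZ_G(s)$. Together with (1), this yields $\underline\psi_k(s)\ge\phi_k(s)-1/\beta-o(1)$ for each $k$ and each $s\in[s_0,1]$. By (4), we may sum over $k$, and Theorem 3 gives $\liminf\mathcal E(\mathcal X^L)\ge E(R)$.

**Converse.** We must bound $\overline\psi_k$ for an arbitrary inner code. We do so by hiding part of the output and resampling the inner codeword. This is in the spirit of the Elias bound, and of the use of positive definiteness in [15]. The first ingredient is a classical fact about majorization (cf. [14]), whose short proof we include.

**Lemma 14.** For every positive distribution $Q$ on $\mathcal X$ and every $s\in(0,1]$, there is a random partition $\Pi$ of $\mathcal X$ such that averaging $Q$ within the blocks of $\Pi$ gives $Q_s$ in expectation.

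*Proof.* Sort $Q$ in decreasing order, and let $F$ and $F_s$ be the partial sums of $Q$ and $Q_s$ on $\{0,\dots,a\}$. Both are concave. Since $Q_s/Q$ is nondecreasing in this order, $F_s\le F$. Thus $F_s$ lies in the polytope of concave functions $G\le F$ with $G(0)=0$ and $G(a)=1$.

Suppose that such a $G$ has a breakpoint $j$ with $G(j)<F(j)$. On the two linear pieces adjacent to $j$, the function $F-G$ is concave and nonnegative, so it is positive except possibly at their outer ends. We can therefore add or subtract a small tent function supported on these pieces, and $G$ is not a vertex.

Every vertex is consequently a linear interpolation of $F$, which corresponds to a block average of $Q$. Writing $F_s$ as a mixture of vertices proves the claim. ∎

**Lemma 15.** Fix $k\ge1$ and $s\in(0,1]$, and write $\Lambda=\Lambda_{\{1,\dots,k\}}$ and $\Delta=\nu_k\phi_k'(s)$. For every sequence of inner codes, whp
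$$\frac1K\sum_{x\in\mathcal C}\min\{1,\Lambda(x)\}^s\,\mathbf 1\big\{\Lambda(x)\ge e^{-L\Delta-o(L)}\big\}\ge e^{-L\phi_k(s)-o(L)}.\tag{9}$$

*Proof.* View the $k$ reads $\mathbf Y$ as $L$ columns in $\mathcal X^k$. Each column determines a posterior $Q$ under a uniform input letter. Independently for each column, draw $\Pi$ as in Lemma 14.

By symmetrizing, we may assume that this rule commutes with permutations of $\mathcal X$. For $k=1$, the law $Q_s$ is a mixture of $Q$ and the uniform law, so we use only the finest and coarsest partitions.

For each column, record $\Pi$ and the orbit of the column under the letter permutations that preserve every block. Let $\mathbf U$ be the sequence of these records. Write $P$ for probabilities when $X$ is uniform on $\mathcal C$, and $P_0$ for probabilities when $X$ is uniform on $\mathcal X^L$.

Under $P_0$, a column is uniform on its recorded orbit. The posterior of the letter given the record is therefore the block average of $Q$. Writing $Q_{s,l}$ for the tilted posterior in column $l$, we obtain
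$$\sum_{\mathbf u}P(\mathbf u|\mathbf y)P_0(x|\mathbf u)=\prod_{l=1}^LQ_{s,l}(x_l).\tag{10}$$

*The resampled codeword has high likelihood.* Under $P$, let $(X',\mathbf Y')$ be a conditionally independent copy of $(X,\mathbf Y)$ given $\mathbf U$. Corresponding columns of $\mathbf Y$ and $\mathbf Y'$ lie in the same orbit. Hence
$$\log W(\mathbf Y|X')\ge\log W(\mathbf Y'|X')-\sum_lD_l,\qquad D_l=\log\frac{Q_l'(X_l')}{\min_{x\in\mathcal B_l}Q'_l(x)},$$
where $Q'_l$ is the posterior for column $l$ of $\mathbf Y'$, and $\mathcal B_l$ is the block containing $X'_l$. By symmetry, the $D_l$ are i.i.d., whatever the value of $X'$.

By (7) and Lemma 14,
$$\mathbb ED_l=\mathbb E\sum_{\mathcal B\in\Pi}\sum_{x\in\mathcal B}Q(x)\log\frac{Q(x)}{\min_{\mathcal B}Q},\qquad\phi_k'(s)=\mathbb E\sum_{\mathcal B\in\Pi}\frac1{|\mathcal B|}\sum_{\{x,x'\}\subseteq\mathcal B}\big(Q(x)-Q(x')\big)\log\frac{Q(x)}{Q(x')}.$$
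If $Q(x')<Q(x)$, then $Q(x')\le\theta Q(x)$. Pairing each $x$ with a minimizer in its block gives $\mathbb ED_l\le\frac a{1-\theta}\phi_k'(s)$. For $k=1$, the only nontrivial block has $a-1$ minimizers, which improves this bound by a factor of $a-1$. Thus $\mathbb ED_l\le\Delta$ in all cases.

The variable $\log W(\mathbf Y|X)$ is also an i.i.d. sum. Denote its mean by $-Lh$, and let $\rho=L^{2/3}$. Then whp $|\log W(\mathbf Y|X)+Lh|\le\rho$, and whp $X'$ belongs to
$$\mathcal S(\mathbf Y)=\{x\in\mathcal C:\ W(\mathbf Y|x)\ge e^{-L(h+\Delta)-2\rho}\}.$$

*Change of measure.* Bayes' rule gives
$$P(x|\mathbf u)=\frac{a^L}K\cdot\frac{P_0(\mathbf u)}{P(\mathbf u)}\,P_0(x|\mathbf u),\qquad x\in\mathcal C.$$
The event $P_0(\mathbf U)\le LP(\mathbf U)$ has probability at least $1-1/L$. By (10),
$$\mathbb P\big(X'\in\mathcal S(\mathbf Y),\ P_0(\mathbf U)\le LP(\mathbf U)\,\big|\,\mathbf Y\big)\le\frac{La^L}K\sum_{x\in\mathcal S(\mathbf Y)}\prod_lQ_{s,l}(x_l)=\frac L{KZ}\sum_{x\in\mathcal S(\mathbf Y)}\Lambda(x)^s,$$
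where $Z=Z_{\{1,\dots,k\}}(s)$ is defined in (8).

The left side has mean $1-o(1)$, so it is at least $1/2$ whp. Also, $Z=e^{-L\phi_k(s)+o(L)}$ whp. This proves (9) with $\Lambda(x)^s$ in place of $\min\{1,\Lambda(x)\}^s$, and with threshold $e^{-L\Delta-3\rho}$.

*Truncating large likelihoods.* A sample from the posterior of $X$ given $\mathbf Y$ has the same joint law with $\mathbf Y$ as $X$ does. It therefore lies in $\mathcal T=\{x\in\mathcal C:|\log\Lambda(x)|\le2\rho\}$ whp. Consequently, whp the set $\mathcal T$ carries at least half of $\sum_{x\in\mathcal C}\Lambda(x)$, and then
$$\sum_{x\in\mathcal C:\,\Lambda(x)>1}\Lambda(x)^s\le\sum_{x\in\mathcal C}\Lambda(x)\le2e^{2\rho}\sum_{x\in\mathcal T}\min\{1,\Lambda(x)\}^s.$$
All elements of $\mathcal T$ pass the threshold, so the truncation costs only a factor of $e^{o(L)}$. ∎

We now finish the converse. Fix $k$ and $s\in[s_0,1]$. A sum of $K$ nonnegative terms $t_d$ is at most $(1+\log K)\max_d\,d\,t_d$. Applying this to (9), whp there is a rank $d$ such that $g=\log^+(1/\Lambda^{(d)})$ satisfies
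$$\log\frac qd+sg\le L\Big(\phi_k(s)-\frac1\beta\Big)+o(L),\qquad g\le L\Delta+o(L).\tag{11}$$
We claim that $u(d)+sg_k(d)\le L(\phi_k(s)-1/\beta)+o(L)$.

- If $d\le q$, this is the first bound in (11).
- If $d>q$ and $ks\ge1$, then $u(d)=0$ and $sg_k(d)\le[sg-v(d)]^+$, so the first bound again suffices.
- If $d>q$ and $ks<1$, then $u(d)=0$, and the claim follows from the second bound and (2).

On the exceptional event, the choice $d=1$ bounds the minimum by $\log q$. Hence
$$\overline\psi_k(s)\le\phi_k(s)-1/\beta+o(1).$$

At $s=1$ we have $\Delta=0$, so the same rank has $g_k(d)=o(L)$. Thus $\overline\psi_k(s)\le\phi_k(1)-1/\beta+o(1)$ for every fixed $s\ge1$.

The term of index $\mu$ in $\overline\Psi$ is $O(1/\mu)$. Therefore (1) and (6) give
$$\overline\Psi(s)\le\Phi(\min\{s,1\})+o(1)\qquad\text{for each }s\ge s_0.$$
This bound is uniform on compact intervals, since $\overline\Psi$ is nondecreasing and $\Phi$ is continuous.

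For $s<s_0$, monotonicity and $\Phi(s_0)<R$ make the objective in Theorem 4 negative. For large $s$, that objective is $O(1/s)$. Theorem 4 now gives $\limsup\mathcal E(\mathcal C)\le E(R)$. ∎

### B. Proofs of Theorem 6 and Corollary 7 (Hard Decoding)

Conditions (A2) and (A3) hold by Section II-C. Write $g(d)=\log(1/W^{(d)}(X))-v(d)$ and
$$f(t)=\min_d\{u(d)+t[g(d)]^+\}.$$
This function is concave and nondecreasing, with $f(0)=0$. Hence both $f$ and $\gamma=\mathbb Ef/L$ are subadditive.

We first show that, uniformly in $t\ge0$,
$$L\gamma(t)\ge\min\Big\{\log q,\ t\log\frac qp\Big\}-o(L).\tag{12}$$
The quantity $\sum_{x'\ne X}W(X|x')$ has mean at most $p$, so whp it is at most $p\log M$. On this event, $W^{(d)}(X)\le2p(\log M)/d$ for all $d\ge2$. It follows that $g(d)\ge0$ for all $d$, and that
$$g(d)\ge\log\frac qp-u(d)-o(L)\qquad\text{for }d\ge2.$$
For $t\le1$, every $d\ge2$ therefore has $u(d)+tg(d)\ge t\log\frac qp-o(L)$, while $u(1)=\log q$. This proves (12) for $t\le1$, and monotonicity extends it to $t>1$.

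*Proof of Theorem 6.* By (A1), the functions $\underline\psi_k(s)$, $\overline\psi_k(s)$ and $\gamma(ks)$ are all $O(ks)$. Hence only values of $s$ bounded away from zero matter.

Suppose that all $k$ reads of $X$ are correct, which has probability at least $1-kp$. Then
$$\Lambda_G^{(d)}=\big(W^{(d)}(X)/W(X|X)\big)^{|G|}.$$
On the high-probability event used for (12), this gives $\zeta_G(s)\ge f(|G|s)-o(1)$. By subadditivity and (4),
$$\underline\psi_k(s)\ge\gamma(ks)-o(1),$$
uniformly in $s\le1$. Theorem 3 now gives the achievability claims.

Correct reads also give $g_k(d)\le k[g(d)]^+$. Hence $\overline\psi_k(s)\le\gamma(ks)+O(kp)$, and (6) yields
$$\overline\Psi(s)\le\sum_k\pi_k\gamma(ks)+o(1).$$
For $s>1$, the bound $L\overline\psi_k\le\log q$, together with (6) and (12), instead gives
$$\overline\Psi(s)\le(1-e^{-c})\frac{\log q}L\le\sum_k\pi_k\gamma(k)+o(1).$$
Thus the supremum in Theorem 4 is at most $\Gamma+o(1)$. ∎

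*Proof of Corollary 7.* Let the decoder replace each inner decision, with probability $p$, by a uniform element of $\mathcal C$. The resulting channel satisfies (A1) and has error probability at most $2p$. Apply Theorem 6 and (12), and substitute $\tau=\log q/(s\log\frac qp)$. Up to $o(L)$, the resulting lower bound on $L\Gamma$ is
$$\log\frac qp\cdot\sup_\tau\big[\mathbb E\min\{\tau,\mathrm{Poisson}(c)\}-R_0\tau\big]^+,$$
where $\tau$ ranges over an interval containing $[1,\infty)$.

The function in brackets is concave, vanishes at zero, and has slope $\mathbb P(\mathrm{Poisson}(c)\ge k)-R_0$ on $(k-1,k)$. The supremum is therefore the sum in (3).

For uniform errors, the ranks $d=1$ and $d=K$ show that (12) is an equality up to $o(L)$ for bounded $t$. The converse in Theorem 6 thus matches (3). This channel is invariant under every relabeling of $\mathcal C$, so all interfaces have the same optimal performance, and the converse also holds for any fixed interface. ∎

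## VII. Conclusion

For concatenated codes with a random interface, we have found the optimal variable-read error exponent in two stochastic settings. These are symmetric substitution noise at high rates, and hard inner decoding at all rates, under the conditions of Theorems 5 and 6. In both settings, random index-based outer codes are optimal within the class.

We have not determined the reliability function over all codes, since an outer code matched to the labeling of the inner code may do better. Soft decoding at low rates also remains open. There, a wrong codeword may use different molecules to explain different reads of the same source, and Theorems 3 and 4 need not coincide.
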